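\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{hypothesis}{Standing assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\md}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\svb}{\mathfrak{S}}
\newcommand{\uP}{\underline{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf Slope conditions for solvability of an indefinite Riccati equation}
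\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the indefinite Riccati equation of a stochastic linear-quadratic problem with control-dependent noise. For time-invariant systems driven through independent noisy channels, of any number and dimension, we find a necessary and sufficient condition for negative definite running weights to be admissible on every horizon, and another for mean-square stabilizability. Both compare eigenvalues with channel capacities on the invariant subspaces of the drift. We also find the exact exponential rate at which the admissible negative part of the control weight shrinks with the horizon. These results come from a general theorem, which allows ergodic time-dependent data: if the Riccati flow with zero running cost obeys Liouville's determinant formula, then its growth rates are the slopes of a Harder--Narasimhan filtration. For constant data, the determinant formula is necessary for this conclusion to hold with every drift.
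\bigskip

\noindent {\bf Key words.} indefinite Riccati equation, solvable set, control-dependent noise, mean-square stabilizability, Harder--Narasimhan filtration
\bigskip

\noindent {\bf MSC 2020 Subject Classification.} 49N10, 93E20, 93E15, 37H15
\end{abstract}

\section{Introduction}

We are concerned with the following equation for a symmetric $d\times d$ matrix $P$ on an interval $[0,T]$:
\begin{equation}\label{ric}
\begin{aligned}
&\dot P+A^\top P+PA+Q=PB\,(R+\Delta(P))^{-1}B^\top P,\qquad P(T)=G,\\
&R+\Delta(P)>0,\qquad\text{where }\Delta(P):=\textstyle\sum_{i=1}^m D_i^\top PD_i .
\end{aligned}
\end{equation}
Inequalities between symmetric matrices are meant in the sense of quadratic forms.

\begin{hypothesis}
$\X$ is a compact metric space with a continuous flow $(\theta_t)_{t\in\R}$. The system data $A:\X\to\R^{d\times d}$ and $B,D_1,\dots,D_m:\X\to\R^{d\times k}$ are continuous, and $\Delta(I)>0$. A point $\xi\in\X$ is given, and at time $t$ these data are evaluated at $\theta_t\xi$. The weights $R,Q,G$ are symmetric, and $R,Q$ are continuous in $t$.
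\end{hypothesis}

Constant data correspond to a one-point space $\X$. Any bounded, uniformly continuous data with $\Delta(I)$ uniformly positive are covered by taking for $\X$ the closure of their translates.

Equation \eqref{ric} belongs to the problem of minimizing
\begin{equation}\label{lq}
\begin{aligned}
&J(u)=\E\Big\{\int_0^T(u^\top Ru+x^\top Qx)\,\md t+x(T)^\top Gx(T)\Big\},\\
&\md x=(Ax+Bu)\,\md t+\textstyle\sum_{i}D_iu\,\md w^i_t,\qquad x(0)=x_0,
\end{aligned}
\end{equation}
where the $w^i$ are independent Wiener processes. When \eqref{ric} has a solution, the minimum is $x_0^\top P(0)x_0$, and it is attained by the feedback $u=-(R+\Delta(P))^{-1}B^\top Px$; see \cite{YZ}. The principal instance for us is the \emph{channel system}
\begin{equation}\label{chan}
\md x=Ax\,\md t+\sum_{i=1}^m E_iu_i\,(b_i\,\md t+\md w_t^i),\qquad u=(u_1,\dots,u_m),
\end{equation}
with real $b_i$ and injective $E_i\in\R^{d\times k_i}$. Each group of actuators has its own fluctuating gain, with signal-to-noise ratio $b_i^2$.

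Chen, Li and Zhou \cite{CLZ} discovered that \eqref{ric} can be solvable when $R$ is negative. Solvability is now known to be equivalent to the existence of a subsolution (see \cite{ACMZ,Du15}) and to uniform convexity of $J$ \cite{SLY}, but neither property can be read off from the data. The scalar equation with constant coefficients is settled in \cite{YZ}. Du \cite{Du13} proposed to fix the system and study the \emph{solvable set} $\svb_T$ of all triples $(R,Q,G)$ for which a solution exists. He showed that it is a monotone convex cone, so that each of its elements is a benchmark for the larger ones, and he constructed benchmarks from the least eigenvalue of an auxiliary matrix. The construction was extended to several noises and $k\ne d$ in \cite{Du15}. These conditions are only sufficient, and they can lose a factor exponential in $T$ (Example~\ref{ex:rot}).

We show that for channel systems the right quantity is a normalized trace over an invariant subspace. Let the data in \eqref{chan} be constant. For an $A$-invariant subspace $V\subset\R^d$ put
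\[
c(V)=\sum_{i=1}^m b_i^2\dim(V\cap\ran E_i),
\]
and call $V$ \emph{actuated} if one of these intersections is nonzero. Let $h(M)$ be the sum of the positive real parts of the eigenvalues of $M$, counted with multiplicity. Define
\begin{align*}
\mu_*&=\sup\big\{\mu\in\R:\ 2h\big(A|_V-\tfrac\mu2I\big)>c(V)\ \text{for every actuated invariant }V\big\},\\
\rho(T)&=\sup\{r:\ (-rI,0,I)\in\svb_T\}.
\end{align*}
We call a system \emph{stabilizable} if some bounded linear feedback, possibly depending on $t$ and $\xi$, makes $\E|x(t)|^2$ decay exponentially, with all bounds uniform in $\xi$ and $|x_0|\le1$. For constant data this is the usual condition for the algebraic Riccati equation with $R,Q>0$ to have a positive definite solution \cite{AZ,Damm}.

\begin{theorem}\label{thm1}
Consider the channel system \eqref{chan} with constant data.

{\rm(a)} Suppose that
\begin{equation}\label{cond}
2h(A|_V)>c(V)\quad\text{for every actuated invariant subspace }V.
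\end{equation}
Then for any constant $R$ and $Q$ there is a $G$ such that \eqref{ric} is solvable for every $T$. If \eqref{cond} fails, then no constant triple with $R\le0$ and $Q<0$ is solvable for every $T$.

{\rm(b)} $\lim_{T\to\infty}T^{-1}\log\rho(T)=\min\{\mu_*,0\}$.

{\rm(c)} The system is stabilizable if and only if
\[
2\tr A-2\tr(A|_V)<c(\R^d)-c(V)\quad\text{for every invariant subspace }V\ne\R^d .
\]
\end{theorem}

For scalar channels, (a) and (c) each reduce to at most $2^m$ inequalities that are linear in the $b_i^2$ (Example~\ref{ex:scalar}). The case of one scalar channel in (c) is classical; see \cite{WW}, and \cite{El} in discrete time. For several channels, entropy criteria are known in discrete-time models in which the designer distributes the total capacity \cite{XXQ,QGC}, and inequalities of a similar shape occur under data-rate constraints \cite{MS}. A characterization of the stabilizable states of a general system through a Riccati equation is given in \cite{Max}. We have not found in the literature an explicit criterion such as (c) for several channels of prescribed strength, nor the statements (a) and (b).

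The reason behind the theorem is that, for $R=Q=0$, the Riccati flow of \eqref{chan} changes $\log\det P$ at a rate independent of $P$. This makes the flow non-expansive for the invariant Riemannian metric on positive matrices, which general stochastic Riccati flows are not \cite{GQ}. We deduce that its growth rates are slopes in the sense of Harder and Narasimhan \cite{HN}. Results of this type are known for gradient flows of Kempf--Ness functions (see \cite{HKKP,HS} and the references there). When $A$ is scalar our flow is of that kind, and the slope inequalities are those of the Brascamp--Lieb theory \cite{BCCT}. Here $A$ is arbitrary and the data may depend on time, so we use no potential function. The contraction approach to Riccati equations with ergodic data goes back to Bougerol \cite{Bo}.

Our results do not describe $\svb_T$ exactly at a fixed horizon, and they do not cover correlated channels or general state-dependent noise.

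Section~2 states the general results and derives Theorem~\ref{thm1} from them. Section~3 proves the theorem on growth rates, and Section~4 gives examples.

\section{Main results}

For $P>0$ write
\[
N(P)=PB\,\Delta(P)^{-1}B^\top P,\qquad F(P)=A^\top P+PA-N(P).
\]
With $R=Q=0$, equation \eqref{ric} becomes the \emph{homogeneous equation} $\dot P+F(P)=0$. Let $S,M$ be symmetric $k\times k$ matrices, with $M$ positive definite on a subspace $U$. We put $\tr_U(S/M)=\sum_a e_a^\top Se_a$, where $(e_a)$ is any $M$-orthonormal basis of $U$, and we omit $U$ when $U=\R^k$. This quantity increases with $S$. For $S\ge0$ it also increases with $U$ and decreases with $M$.

\begin{definition}\label{def:L}
The system is a \emph{Liouville system} if, at each point of $\X$, the number
\[
c=\tr\big(P^{-1}N(P)\big)=\tr\big(B^\top PB/\Delta(P)\big)
\]
does not depend on $P>0$. For a subspace $V\subset\R^d$ we then set
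\[
U(V)=\{u:\ D_iu\in V\text{ for all }i\},\qquad c(V)=\tr_{U(V)}\big(B^\top B/\Delta(I)\big).
\]
We call $c(V)$ the \emph{capacity} of $V$, and we call $V$ \emph{actuated} if $U(V)\neq0$.
\end{definition}

The capacity increases with $V$, and $c(\R^d)=c$. For \eqref{chan} we have $\Delta(P)=\diag(E_i^\top PE_i)$, and each $\Delta(P)$-unit vector in the $i$th block contributes $b_i^2$ to the trace. Thus channel systems are Liouville systems, and the two definitions of $c(V)$ and of ``actuated'' agree.

From now on the system is a Liouville system, and $\bar c>0$ is an upper bound for $c$ on $\X$. A nonnegative matrix is bounded by its trace, so
\begin{equation}\label{bd}
0\le N(P)\le cP,\qquad B^\top PB\le c\,\Delta(P).
\end{equation}
Let $\Psi_t=\Psi_t(\xi)$ be the fundamental matrix of $\dot x=Ax$, with $\Psi_0=I$. Along a positive solution of the homogeneous equation, the derivative of $\Psi^\top P\Psi$ is $\Psi^\top N(P)\Psi$. By \eqref{bd}, the solution with $P(T)=G>0$ therefore exists on $[0,T]$, and its initial value $\Phi^\xi_T(G):=P(0)$ satisfies
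\begin{equation}\label{lin}
\me^{-\bar cT}\,\Psi_T^\top G\Psi_T\le\Phi^\xi_T(G)\le\Psi_T^\top G\Psi_T .
\end{equation}
We have $\Phi^\xi_{t+s}=\Phi^\xi_t\circ\Phi_s^{\theta_t\xi}$. Since $\Phi_T^\xi(G)$ is the value of \eqref{lq} with $R=Q=0$, the map $\Phi^\xi_T$ is order-preserving and positively homogeneous. Put
\[
Y_T(\xi)=\Phi_T^\xi(I),\qquad\text{so that}\qquad x_0^\top Y_Tx_0=\min_u\E|x(T)|^2 .
\]

\begin{definition}
Let $\nu$ be an ergodic invariant probability measure on $\X$. An \emph{invariant subbundle} is a Borel family of subspaces $V(\xi)$ of fixed dimension, defined on an invariant set of full measure, with $\Psi_t(\xi)V(\xi)=V(\theta_t\xi)$ for all $t$. Its \emph{degree} is
\[
\deg V=\int_\X\big[2\tr(\pi_VA)-c(V)\big]\,\md\nu,
\]
where $\pi_V$ is the orthogonal projection onto $V$.
\end{definition}

For constant data, $V$ is an $A$-invariant subspace and $\deg V=2\tr(A|_V)-c(V)$. The next theorem is our central result.

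\begin{theorem}\label{thm:HN}
For a Liouville system and an ergodic measure $\nu$, there are numbers $\mu_1<\dots<\mu_p$ and invariant subbundles $0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_p=\R^d$ with the following properties.

{\rm(a)} For $\nu$-almost every $\xi$, uniformly in $x\ne0$ as $T\to\infty$,
\begin{equation}\label{reg}
x^\top Y_T(\xi)x=\me^{o(T)}\sum_{j=1}^p\me^{\mu_jT}\dist\big(x,V_{j-1}(\xi)\big)^2 .
\end{equation}

{\rm(b)} $\mu_j=(\deg V_j-\deg V_{j-1})/(\dim V_j-\dim V_{j-1})$. Moreover, with $V$ ranging over invariant subbundles,
\[
\mu_1=\min_{V\ne0}\frac{\deg V}{\dim V},\qquad
\mu_p=\max_{V\ne\R^d}\frac{\deg\R^d-\deg V}{d-\dim V}.
\]

{\rm(c)} For $\mu\in\R$, let $V^\mu$ be the largest $V_j$ with $\mu_j\le\mu$, or $0$ if $\mu<\mu_1$. Then $V^\mu$ minimizes $\deg V-\mu\dim V$, and it contains every minimizer almost everywhere.
\end{theorem}

Properties (b) and (c) determine the $\mu_j$ and $V_j$ from the degree alone. The proof is given in Section~3.

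To pass from $Y_T$ to indefinite weights, introduce the linear map
\[
\M(P)=\begin{bmatrix}A^\top P+PA&PB\\ B^\top P&\Delta(P)\end{bmatrix}.
\]
For a gain $K(t)$ let $\mathcal L_K(P)=[I\ \ K^\top]\,\M(P)\,[I\ \ K^\top]^\top$. We use the standard fact that $\dot H+\mathcal L_K(H)\le0$ and $H(T)\ge0$ imply $H\ge0$; it follows from It\^o's formula for $x^\top Hx$ under the feedback $u=Kx$. The next lemma is a form of the monotonicity in \cite{Du13}, and it does not need the Liouville property.

\begin{lemma}\label{lem:sub}
Let $\uP\in C^1$ satisfy $\uP(T)\le G$, $R+\Delta(\uP)>0$ and
\[
\M(\uP)+\diag(\dot{\uP}+Q,\,R)\ge0\quad\text{on }[0,T].
\]
Then \eqref{ric} has a solution $P$, and $P\ge\uP$.
\end{lemma}

\begin{proof}
Let $P$ be the maximal solution issuing backward from $T$, and let $K$ be its feedback gain. Then $\dot P+\mathcal L_K(P)+Q+K^\top RK=0$, while the same expression with $\uP$ in place of $P$ is nonnegative. Hence $P\ge\uP$. Also $P$ is bounded above by the solution of the linear equation obtained by deleting the right side of \eqref{ric}. So $P$ stays bounded and $R+\Delta(P)$ stays uniformly positive, which excludes a breakdown in $[0,T]$.
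\end{proof}

As in \cite{Du13}, we set aside a fraction $\alpha$ of $\Delta(P)$ to absorb $R$. For $\beta>0$, $\alpha=\beta/(\beta+\bar c)$ and $P>0$,
\begin{equation}\label{alpha}
\M(P)\ge\diag\big(F(P)-\beta P,\ \alpha\Delta(P)\big).
\end{equation}
Indeed, the Schur complement of the lower right block in the difference is $\beta P-(\beta/\bar c)N(P)$, which is nonnegative by \eqref{bd}. The following proposition shows that $Y_T$ supplies the lowest nonpositive benchmark for $R$, up to a factor linear in $T$.

\begin{proposition}\label{prp:bench}
Let $P^0(t)=Y_{T-t}(\theta_t\xi)$.

{\rm(a)} If $R\ge-[\me(1+\bar cT)]^{-1}\Delta(P^0)$, then $(R,0,I)\in\svb_T$.

{\rm(b)} Let $P$ solve \eqref{ric} with $R\le0$, $Q\le-qI$ and $G\le gI$, where $q\ge0$ and $g>0$. Then
\begin{equation}\label{upper}
P(0)\le gY_T-q\int_0^TY_s\,\md s .
\end{equation}
In particular, $R\le0$ and $(R,0,I)\in\svb_T$ imply $R>-\Delta(P^0)$.
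\end{proposition}

\begin{proof}
For (a), apply Lemma~\ref{lem:sub} and \eqref{alpha} to $\uP=\me^{-\beta(T-t)}P^0$ with $\beta=1/T$. For (b), insert into $J$ the control that minimizes $\E|x(T)|^2$. This control gives $\E|x(T)|^2=x_0^\top Y_Tx_0$, and, like every control, $\E|x(s)|^2\ge x_0^\top Y_sx_0$. The last assertion follows by using \eqref{upper} from each initial time.
\end{proof}

We can now give criteria that hold uniformly for time-dependent data.

\begin{theorem}\label{thm:unif}
For a Liouville system the following are equivalent.

{\rm(i)} $\deg V>0$ for every ergodic $\nu$ and every invariant subbundle $V\neq0$.

{\rm(ii)} For each $r>0$ there is $g>0$ such that \eqref{ric} has a positive definite solution for all $\xi$, all $T$, and all weights with $R\ge-rI$, $Q\ge-rI$, $G\ge gI$.

{\rm(iii)} For some constant triple with $R\le0$ and $Q<0$, equation \eqref{ric} has a positive definite solution for all $\xi$ and $T$.

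\noindent Furthermore, the system is stabilizable if and only if $\deg V>\deg\R^d$ for every ergodic $\nu$ and every invariant subbundle $V\ne\R^d$.
\end{theorem}

\begin{proof}
By monotonicity and homogeneity of $\Phi$, the continuous functions $f_T=\log\|Y_T\|$ and $f_T=\log\|Y_T^{-1}\|$ are subadditive over the flow. For such functions, $\lim T^{-1}\max_\X f_T$ is the supremum over ergodic $\nu$ of $\lim T^{-1}\int f_T\,\md\nu$; see \cite{Sch}. The supremum is attained, because the last limit is affine and upper semicontinuous on the invariant measures. Theorem~\ref{thm:HN} now gives
\begin{equation}\label{unif}
\lim_{T\to\infty}\frac1T\max_\X\log\|Y_T\|=\max_\nu\mu_p,\qquad
\lim_{T\to\infty}\frac1T\max_\X\log\|Y_T^{-1}\|=-\min_\nu\mu_1 .
\end{equation}

Assume (i). Then $\min_\nu\mu_1>0$, so there are $\beta,\gamma>0$ with $Y_T(\xi)\ge\gamma\me^{2\beta T}I$ for all $\xi$ and $T$. The function $\uP=g\me^{-2\beta(T-t)}P^0$ satisfies $\uP\ge g\gamma I$, and \eqref{alpha} yields
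\[
\M(\uP)+\diag(\dot{\uP},0)\ge\diag\big(\beta\uP,\ \alpha\Delta(\uP)\big).
\]
For large $g$ the right side is at least $rI$, and Lemma~\ref{lem:sub} gives (ii). Clearly (ii) implies (iii). Assume (iii), with $Q\le-qI$, $G\le gI$ and $q,g>0$. By \eqref{upper}, each function $y(T)=x^\top Y_Tx$ with $x\neq0$ satisfies $gy(T)\ge q\int_0^Ty$. Hence it grows at least at the exponential rate $q/g$. Thus $\mu_1\ge q/g$ for every $\nu$, which gives (i).

The condition in the last assertion says that $\max_\nu\mu_p<0$. It is necessary, since stabilizability makes $Y_T$ decay exponentially. If it holds, \eqref{unif} provides $L$ with $Y_L\le\frac12I$ on $\X$. On each interval $[nL,(n+1)L]$ use the optimal feedback of the homogeneous problem with terminal weight $I$. These gains are uniformly bounded by \eqref{lin}, and each interval reduces $\E|x|^2$ by at least one half.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
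Part (c) is the last assertion of Theorem~\ref{thm:unif}. For the other parts, let $\mu_\circ$ be the least $\mu_j$ such that $V_j$ is actuated.

\emph{Step 1: the inequalities defining $\mu_*$ hold at $\mu$ if and only if $\mu<\mu_\circ$.}
Fix $\mu$. For an invariant subspace $V$ let $\tau(V)=2\tr(A|_V)-\mu\dim V$ and $\tau^+(V)=2h(A|_V-\frac\mu2I)$. Let $S$ be the spectral subspace of $A$ for the eigenvalues with $2\re\lambda\le\mu$. Then
\[
\tau(V+S)=\tau^+(V)+\tau(S),\qquad \tau(V)=\tau^+(V)+\tau(V\cap S),\qquad \tau(V\cap S)\ge\tau(S).
\]
By Theorem~\ref{thm:HN}(c), $V^\mu$ is the largest minimizer of $\tau-c$.

If $\mu\ge\mu_\circ$, then $V^\mu$ is actuated and $\tau(V^\mu)-c(V^\mu)\le\tau(V^\mu\cap S)$. This says $\tau^+(V^\mu)\le c(V^\mu)$, so the inequality fails for $V^\mu$.

If $\mu<\mu_\circ$, then $c(V^\mu)=0$ and $\tau(S)\le\tau(V^\mu)\le\tau(S)-c(S)$. So the minimum equals $\tau(S)$, and $\tau^+(V^\mu)=0$. That is,
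\begin{equation}\label{spec}
2\re\lambda\le\mu\quad\text{for all eigenvalues $\lambda$ of }A|_{V^\mu}.
\end{equation}
For an actuated $V$, the space $V+S$ is not contained in $V^\mu$, so it is not a minimizer. Therefore
\[
\tau(S)<\tau(V+S)-c(V+S)\le\tau^+(V)+\tau(S)-c(V),
\]
which is the required inequality. We conclude that $\mu_*=\mu_\circ$, and that \eqref{cond} means $\mu_*>0$.

\emph{Step 2: a benchmark.}
Let $\mu<\mu_*$ be different from all $\mu_j$. We claim that there are a symmetric matrix $P_0$ and $\eta>0$ with
\begin{equation}\label{lmi}
\M(P_0)-\diag(\mu P_0,0)\ge\eta I .
\end{equation}
Choose $\beta>0$ such that $[\mu-\beta,\mu+\beta]$ contains no $\mu_j$. Put $V=V^\mu$ and $\pi^\perp=I-\pi_V$. Set $Z_s=\me^{-(\mu+\beta)s}Y_s$ and $\Pi_L=\int_0^LZ_s\,\md s$. For constant data $\md Z_s/\md s=F(Z_s)-(\mu+\beta)Z_s$, so integration of \eqref{alpha} gives
\[
\M(\Pi_L)-\diag(\mu\Pi_L,0)\ge\diag\big(Z_L-I,\ \alpha\Delta(\Pi_L)\big).
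\]
By \eqref{reg}, both $Z_L$ and $\Pi_L$ dominate multiples of $\pi^\perp$ that tend to infinity. Also $\Delta(\pi^\perp)>0$, since $V$ is not actuated. So the right side is at least $M_L\diag(\pi^\perp,I)-\diag(I,0)$ with $M_L\to\infty$.

By \eqref{spec} at $\mu-\beta$, the matrix $A|_V-\frac\mu2I$ is Hurwitz. Hence there is a symmetric $H$ with $x^\top(\mu H-A^\top H-HA)x=2|x|^2$ for $x\in V$. The fixed form $\diag(\mu H-I,0)-\M(H)$ is then positive definite on $V\times\{0\}$, which is the kernel of $\diag(\pi^\perp,I)$. Adding a large multiple of the latter makes it positive definite everywhere. Thus $P_0=\Pi_L-H$ satisfies \eqref{lmi} for large $L$.

For $g>0$, Lemma~\ref{lem:sub} with $\uP=g\me^{\mu(T-t)}P_0$ shows that $(R,Q,G)\in\svb_T$ whenever
\[
G\ge gP_0,\qquad R>-\eta g\min\{1,\me^{\mu T}\}I,\qquad Q>-\eta g\min\{1,\me^{\mu T}\}I .
\]
If $\mu_*>0$, take $\mu>0$ and $g$ large to obtain the first half of (a). Taking $g$ small and $\mu\uparrow\mu_*$ gives the lower bound in (b).

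\emph{Step 3: obstructions.}
Take $0\ne u\in U(V^{\mu_*})$ and let $y(T)=u^\top\Delta(Y_T)u$. By \eqref{reg}, $y(T)\le\me^{\mu_*T+o(T)}$. If $r\ge0$ and $(-rI,0,I)\in\svb_T$, then Proposition~\ref{prp:bench}(b) at the times $0$ and $T$ gives $r|u|^2<\min\{y(T),y(0)\}$. This is the upper bound in (b).

Finally, suppose that a triple with $R\le0$, $Q\le-qI$, $G\le gI$ and $q,g>0$ is solvable for every $T$. Then $\Delta(P(0))>0$, and \eqref{upper} gives $gy(T)\ge q\int_0^Ty$ for all $T$. Hence $\mu_*\ge q/g>0$, and \eqref{cond} holds.
\end{proof}

\begin{remark}\label{rmk:ext}
The proof applies to every Liouville system with constant data, with $c(V)$ and ``actuated'' as in Definition~\ref{def:L}. Scalar state noise can also be included. Adding $\sum_i\gamma_ix\,\md w^i$ to \eqref{chan} changes the Riccati equation only by replacing $A$ with $A+\frac12\sum_i\gamma_i^2I$ and $b_i$ with $b_i+\gamma_i$.
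\end{remark}

\begin{remark}\label{rmk:nec}
The Liouville property cannot be dropped. Fix constant $B$ and $D_i$. Theorem~\ref{thm:HN} asserts in particular that $T^{-1}\log\det Y_T\to2\tr A-c$, with $c$ independent of $A$. Suppose only that this holds for every $A$. Given $P_0>0$, take $A=\frac12P_0^{-1}N(P_0)$. Then $F(P_0)=0$, and by Lemma~\ref{lem:sub} the matrix $Y_T$ exists and stays between two positive multiples of $P_0$. Therefore $c=2\tr A=\tr(P_0^{-1}N(P_0))$. As $P_0$ is arbitrary, the system is a Liouville system.
\end{remark}

\section{Non-expansion of the Riccati flow}

This section proves Theorem~\ref{thm:HN}. The first two lemmas concern a fixed point of $\X$ and a subspace $V\subset\R^d$. We write $U=U(V)$, $\pi=\pi_V$ and $\pi^\perp=I-\pi$.

\begin{lemma}\label{lem:cap}
We have $BU\subset V$. If $P>0$, and if $P'\ge0$ has kernel $V$, then
\[
\tr_U\big(B^\top PB/\Delta(P)\big)=c(V),\qquad
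\tr_{U^\perp}\big(B^\top P'B/\Delta(P')\big)=c-c(V).
\]
\end{lemma}

\begin{proof}
The second inequality in \eqref{bd} extends by continuity to nonnegative matrices. The kernel of $\Delta(P')$ is $U$, so $B^\top P'B$ vanishes on $U$. This means $BU\subset V$.

Let $U'$ be the $\Delta(P)$-orthogonal complement of $U$, and put $P_\varepsilon=P'+\varepsilon P$. The spaces $U$ and $U'$ are $\Delta(P_\varepsilon)$-orthogonal, whence
\[
c=\tr_U\big(B^\top PB/\Delta(P)\big)+\tr_{U'}\big(B^\top P_\varepsilon B/\Delta(P_\varepsilon)\big).
\]
As $\varepsilon\to0$, the last term tends to $\tr_{U'}(B^\top P'B/\Delta(P'))$. Both forms in this expression descend to $\R^k/U$, so $U'$ may be replaced by $U^\perp$. We have written $c$ as the sum of a function of $P$ and a function of $P'$. Both functions are therefore constant, and $P=I$ identifies the first.
\end{proof}

\begin{lemma}\label{lem:lsc}
Let $Z_n>0$ satisfy $\pi Z_n\pi\to0$ and $Z_n\ge M_n\pi^\perp$ with $M_n\to\infty$. Then $(I+Z_n)^{-1}\to\pi$, and
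\[
\liminf_{n\to\infty}\ \tr\big((I+Z_n)^{-1}N(Z_n)\big)\ge c-c(V).
\]
\end{lemma}

\begin{proof}
We drop the index $n$. If the columns of $X$ form an orthonormal basis of $V$, then
\[
X(I+X^\top ZX)^{-1}X^\top\le(I+Z)^{-1}\le(I+M\pi^\perp)^{-1},
\]
and both bounds tend to $\pi$.

Put $Z'=\pi^\perp Z\pi^\perp\ge M\pi^\perp$, and fix $\eta\in(0,1)$. By the Cauchy--Schwarz inequality, for large $n$,
\[
(1-\eta)Z'-I\le Z\le(1+\eta)Z'+I .
\]
On $U^\perp$ we have $\Delta(Z')\ge M\Delta(\pi^\perp)\ge M\delta I$ for some fixed $\delta>0$. Hence $\Delta(Z)\le(1+2\eta)\Delta(Z')$ on $U^\perp$ for large $n$. The matrix $\hat Z=Z(I+Z)^{-1}Z$ is nonnegative, and $\hat Z\ge Z-I\ge(1-\eta)Z'-2I$. Consequently
\begin{align*}
\tr\big((I+Z)^{-1}N(Z)\big)&=\tr\big(B^\top\hat ZB/\Delta(Z)\big)\\
&\ge\frac1{1+2\eta}\tr_{U^\perp}\big(B^\top\hat ZB/\Delta(Z')\big)
\ge\frac{1-\eta}{1+2\eta}\,(c-c(V))-O(M^{-1}),
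\end{align*}
where the last step uses Lemma~\ref{lem:cap} with $P'=Z'$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

Give the positive definite matrices the Riemannian metric $|H|_P^2=\tr(P^{-1}HP^{-1}H)$. This is a Cartan--Hadamard manifold, whose geodesics through $I$ are the curves $\me^{t\Lambda}$ with $\Lambda$ symmetric. Its distance $\varrho(P,P')$ is the Frobenius norm of $\log(P^{-1/2}P'P^{-1/2})$. In particular, $\varrho(P,P')\le\delta$ implies $\me^{-\delta}P\le P'\le\me^\delta P$.

\begin{lemma}\label{lem:nonexp}
Each map $\Phi^\xi_T$ is non-expansive for $\varrho$.
\end{lemma}

\begin{proof}
Since $\tr(P^{-1}F(P))=2\tr A-c$, we have Liouville's formula
\begin{equation}\label{liou}
\log\det\Phi^\xi_T(G)=\log\det G+\int_0^T(2\tr A-c)(\theta_s\xi)\,\md s .
\end{equation}
Let $P=\Phi^\xi_T(G)$, and let $\Phi'$ be the derivative of $\Phi_T^\xi$ at $G$. As $\Phi^\xi_T$ preserves order, $\Phi'$ maps nonnegative matrices to nonnegative matrices. Homogeneity gives $\Phi'(G)=P$. Differentiating \eqref{liou} gives $\tr(P^{-1}\Phi'(H))=\tr(G^{-1}H)$. Thus
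\[
\mathcal K(H)=P^{-1/2}\,\Phi'(G^{1/2}HG^{1/2})\,P^{-1/2}
\]
preserves positivity, the identity and the trace. Let $(e_a)$ and $(f_b)$ be orthonormal eigenbases of $H$ and $\mathcal K(H)$. The eigenvalues of $\mathcal K(H)$ are obtained from those of $H$ by the matrix $\big(f_b^\top\mathcal K(e_ae_a^\top)f_b\big)$, which is doubly stochastic. Hence $\tr\mathcal K(H)^2\le\tr H^2$. So $\Phi_T^\xi$ does not increase the length of tangent vectors.
\end{proof}

We use the following case of a theorem of Karlsson and Margulis \cite[Theorem~2.1]{KM}. Let $\theta$ be an ergodic measure-preserving transformation of a probability space. Let $\phi_\xi$ be a measurable family of non-expansive self-maps of a Cartan--Hadamard manifold, with $\varrho(o,\phi_\xi o)$ integrable for a base point $o$. Then for almost every $\xi$ there is a geodesic $\gamma$ of constant speed, possibly zero, with $\gamma(0)=o$ and
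\[
\varrho\big(\phi_\xi\,\phi_{\theta\xi}\cdots\phi_{\theta^{n-1}\xi}\,o,\ \gamma(n)\big)=o(n).
\]

\begin{proof}[Proof of Theorem~\ref{thm:HN}]
\emph{Step 1: the filtration.}
Apply the theorem just quoted to $\phi_\xi=\Phi_1^\xi$ and $o=I$, on each ergodic component of $\theta_1$. The integrability follows from \eqref{lin}. By Lemma~\ref{lem:nonexp} and \eqref{lin}, the distance $\varrho(Y_T,Y_{\lfloor T\rfloor})$ is bounded. So for almost every $\xi$ there is a symmetric $\Lambda(\xi)$ with
\begin{equation}\label{track}
\me^{-o(T)}\me^{T\Lambda}\le Y_T(\xi)\le\me^{o(T)}\me^{T\Lambda}.
\end{equation}
The logarithm is operator monotone, so $\Lambda=\lim T^{-1}\log Y_T$, which is a Borel function. Let $\mu_1<\dots<\mu_p$ be its eigenvalues, with multiplicities $d_j$, and let $V_j$ be the sum of the first $j$ eigenspaces. The sum in \eqref{reg} lies between $x^\top\me^{T\Lambda}x$ and $d$ times this number. Thus \eqref{track} is equivalent to \eqref{reg}.

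Fix $t\ge0$. By \eqref{lin}, the matrix $Y_{t+T}(\xi)=\Phi^\xi_t(Y_T(\theta_t\xi))$ agrees with $\Psi_t^\top Y_T(\theta_t\xi)\Psi_t$ up to a factor bounded in $T$. So \eqref{reg} holds at $\xi$ if and only if it holds at $\theta_t\xi$, with the same numbers and with $V_j(\theta_t\xi)=\Psi_tV_j(\xi)$. By ergodicity, $p$, $\mu_j$ and $d_j$ are constant almost everywhere. This proves (a). From \eqref{liou} and Birkhoff's theorem we also get
\begin{equation}\label{total}
\textstyle\sum_jd_j\mu_j=\deg\R^d .
\end{equation}

\emph{Step 2: a lower bound for every degree.}
Let $W\neq0$ be an invariant subbundle. The numbers $w_j=\dim(W\cap V_j)-\dim(W\cap V_{j-1})$ lie in $[0,d_j]$ and are constant almost everywhere. We claim that
\begin{equation}\label{lower}
\deg W\ge\textstyle\sum_jw_j\mu_j .
\end{equation}
Let the columns of $X_0$ be an orthonormal basis of $W(\xi)$. Put $X(s)=\Psi_sX_0$ and $P(s)=Y_{T-s}(\theta_s\xi)$. The matrix $P_W=PX(X^\top PX)^{-1}X^\top P$ is nonnegative. As a form it agrees with $P$ on $W(\theta_s\xi)$, and this space contains $BU(W)$. By Lemma~\ref{lem:cap},
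\[
\frac{\md}{\md s}\log\det(X^\top PX)=\tr\big(B^\top P_WB/\Delta(P)\big)\ge\tr_{U(W)}\big(B^\top PB/\Delta(P)\big)=c(W).
\]
The derivative of $\log\det(X^\top X)$ is $2\tr(\pi_WA)$, and $P(T)=I$. Therefore
\[
\log\det(X_0^\top Y_TX_0)\le\int_0^T\big[2\tr(\pi_WA)-c(W)\big](\theta_s\xi)\,\md s .
\]
Divided by $T$, the right side tends to $\deg W$ almost everywhere.

On the left, \eqref{track} allows us to replace $Y_T$ by $\me^{T\Lambda}$ at a cost $o(T)$. The determinant then becomes the squared norm of the image, under $\me^{T\Lambda/2}$, of the unit volume element of $W(\xi)$. Compute this element in a basis adapted to the spaces $W\cap V_j$. It has a nonzero component with $w_j$ factors in the $j$th eigenspace of $\Lambda$ for every $j$, and all its other components grow more slowly. So the left side is $T\sum_jw_j\mu_j+o(T)$, and \eqref{lower} follows.

\emph{Step 3: equality for $W=V_j$.}
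Let $1\le j<p$ and $\mu_j<\mu<\mu_{j+1}$. Put $Z_T=\me^{-\mu T}Y_T$ and
\[
f_T=\tr\big[Z_T(I+Z_T)^{-1}(2A-\mu I)\big]-\tr\big[(I+Z_T)^{-1}N(Z_T)\big].
\]
These functions on $\X$ are uniformly bounded, because the last trace lies in $[0,c]$. The curve $Z(s)=Z_{T-s}(\theta_s\xi)$ satisfies $\dot Z=\mu Z-F(Z)$, so the derivative of $\log\det(I+Z(s))$ is $-f_{T-s}(\theta_s\xi)$. Integrating in $s$ and $\xi$, and using the invariance of $\nu$, we obtain
\begin{equation}\label{avg}
\int_\X\log\det(I+Z_T)\,\md\nu=d\log2+\int_0^T\!\!\int_\X f_s\,\md\nu\,\md s .
\end{equation}
By \eqref{reg}, the matrices $Z_T(\xi)$ satisfy the hypotheses of Lemma~\ref{lem:lsc} with $V=V_j(\xi)$ as $T\to\infty$. Hence, almost everywhere,
\[
\limsup_{T\to\infty}f_T\le\tr\big[(I-\pi_{V_j})(2A-\mu I)\big]-c+c(V_j).
\]
Divide \eqref{avg} by $T$. On the left use \eqref{track} and bounded convergence, which \eqref{lin} justifies. On the right use Fatou's lemma. The result is
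\[
\sum_{l>j}d_l(\mu_l-\mu)\le\deg\R^d-\deg V_j-\mu(d-\dim V_j).
\]
In view of \eqref{total}, this says $\deg V_j\le\sum_{l\le j}d_l\mu_l$. The opposite inequality is \eqref{lower}. Together with \eqref{total} we get
\begin{equation}\label{equal}
\deg V_j=\textstyle\sum_{l\le j}d_l\mu_l\qquad(0\le j\le p).
\end{equation}

\emph{Step 4: conclusion.}
Equation \eqref{equal} gives the first formula in (b). By \eqref{lower} and \eqref{total}, every invariant subbundle $W$ satisfies
\[
\deg W\ge\mu_1\dim W,\qquad \deg\R^d-\deg W\le\mu_p(d-\dim W),
\]
with equality for $V_1$ and $V_{p-1}$ respectively. This completes (b). Finally,
\[
\deg W-\mu\dim W\ge\sum_jw_j(\mu_j-\mu)\ge\sum_{\mu_j\le\mu}d_j(\mu_j-\mu)=\deg V^\mu-\mu\dim V^\mu .
\]
Equality forces $w_j=0$ whenever $\mu_j>\mu$, that is, $W\subset V^\mu$. This proves (c).
\end{proof}

\section{Examples}

We now evaluate the criteria for several control systems.

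\begin{example}\label{ex:scalar}
Let the data in \eqref{chan} be constant, with scalar channels, so that the $E_i$ are vectors. For $\mathcal I\subset\{1,\dots,m\}$, let $\mathcal R_{\mathcal I}$ be the smallest invariant subspace containing the $E_i$ with $i\in\mathcal I$. Let $A_{\mathcal I}$ be the map induced by $A$ on $\R^d/\mathcal R_{\mathcal I}$. Then \eqref{cond} is equivalent to
\[
\sum_{i\in\mathcal I}b_i^2<2h(A|_{\mathcal R_{\mathcal I}})\quad\text{for every }\mathcal I\ne\emptyset,
\]
and stabilizability is equivalent to
\[
\sum_{i\notin\mathcal I}b_i^2>2h(A_{\mathcal I})\quad\text{whenever $A_{\mathcal I}$ has an eigenvalue with }\re\lambda\ge0 .
\]
For necessity, use Theorem~\ref{thm1} with $V=\mathcal R_{\mathcal I}$ in the first case, and with the sum of $\mathcal R_{\mathcal I}$ and the stable subspace of $A$ in the second. For sufficiency, associate with an invariant $V$ the set $\mathcal I=\{i:E_i\in V\}$; then $\mathcal R_{\mathcal I}\subset V$ and $c(V)=\sum_{i\in\mathcal I}b_i^2$.

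For instance, take $A=\diag(a_1,a_2)$ with distinct positive entries, $E_1=(1,0)^\top$ and $E_2=(1,1)^\top$. Every constant pair $(R,Q)$ is solvable on all horizons, for a suitable $G$, exactly when
\[
b_1^2<2a_1\quad\text{and}\quad b_1^2+b_2^2<2(a_1+a_2).
\]
The system is stabilizable exactly when $b_2^2>2a_2$ and $b_1^2+b_2^2>2(a_1+a_2)$.
\end{example}

\begin{example}\label{ex:rot}
For the scalar system $\md x=u\,\md t+u\,\md w$ of \cite{CLZ,Du13}, we have $\mu_*=-1$. Direct integration gives $\rho-\log\rho=1+T$, so $\rho(T)\sim\me^{-1-T}$, in agreement with Theorem~\ref{thm1}(b).

Now take one scalar channel in the plane, with
\[
A=\begin{bmatrix}a&\omega\\-\omega&a\end{bmatrix},\qquad E_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad b_1=1,\qquad\omega\ne0 .
\]
The benchmarks of \cite[Theorem~3.7]{Du15} are governed by the least eigenvalue of
\[
A^\top+A-(1-\alpha)^{-1}B\Delta(I)^{-1}B^\top,\qquad 0\le\alpha<1,
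\]
which is at most $2a-1$. The only nonzero invariant subspace is $\R^2$, so the true exponent is $\mu_*=2a-\frac12$. For $\frac14<a<\frac12$, those benchmarks give a lower bound for $\rho(T)$ that is exponentially small in $T$. By Theorem~\ref{thm1}(a) and scaling, $\rho(T)$ in fact stays bounded away from zero.
\end{example}

\begin{example}
Let $d=2$ and $A=aI$. Take one scalar channel with constant $b_1=b$ and a continuous, periodic, nonvanishing direction $E_1(t)$. Let $\phi$ be the largest fraction of the period that $E_1(t)$ spends on a single line through the origin. Here $\X$ is a circle, and the invariant subbundles of dimension one are the constant lines. Their least degree is $2a-b^2\phi$, while $\deg\R^2=4a-b^2$. So the equivalent properties (i)--(iii) of Theorem~\ref{thm:unif} hold exactly when
\[
2a>b^2\max\{\phi,\tfrac12\},
\]
and the system is stabilizable exactly when $2a<b^2\min\{1-\phi,\frac12\}$. Nothing else about the motion of the actuator matters.
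\end{example}

\begin{example}
Take constant channels and $A=\frac12I$, so that every subspace is invariant. Write $W=V^\perp$ in Theorem~\ref{thm:HN}(b). All growth rates of $Y_T$ vanish if and only if
\[
\sum_ib_i^2k_i=d\qquad\text{and}\qquad\dim W\le\sum_ib_i^2\dim(E_i^\top W)\quad\text{for all }W\subset\R^d .
\]
These are the conditions of \cite{BCCT} for finiteness of the Brascamp--Lieb constant with maps $E_i^\top$ and exponents $b_i^2$.

Liouville systems also include channels with crosstalk. Let $E_1,\dots,E_r\in\R^{d\times n}$ have no common nonzero kernel vector, and consider
\[
\md x=\Big(Ax+b\sum_lE_lu_l\Big)\md t+\sum_{l,l'}E_lu_{l'}\,\md w^{ll'}_t .
\]
Here $\Delta(P)$ consists of $r$ diagonal copies of $\sum_lE_l^\top PE_l$. Hence $c=b^2n$ for every $P>0$, and
\[
c(V)=b^2\dim\{v\in\R^n:\ E_lv\in V\text{ for all }l\}.
\]
By Remark~\ref{rmk:ext}, Theorem~\ref{thm1} holds with this capacity, for every $A$.
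\end{example}

\begin{thebibliography}{ACMZ01}

\bibitem[ACMZ01]{ACMZ}
M.~Ait~Rami, X.~Chen, J.~B. Moore, and X.~Y. Zhou, \emph{Solvability and asymptotic behavior of generalized Riccati equations arising in indefinite stochastic LQ controls}, IEEE Trans. Automat. Control \textbf{46} (2001), 428--440.

\bibitem[AZ00]{AZ}
M.~Ait~Rami and X.~Y. Zhou, \emph{Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls}, IEEE Trans. Automat. Control \textbf{45} (2000), 1131--1143.

\bibitem[BCCT08]{BCCT}
J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, \emph{The Brascamp--Lieb inequalities: finiteness, structure and extremals}, Geom. Funct. Anal. \textbf{17} (2008), 1343--1415.

\bibitem[Bou93]{Bo}
P.~Bougerol, \emph{Kalman filtering with random coefficients and contractions}, SIAM J. Control Optim. \textbf{31} (1993), 942--959.

\bibitem[CLZ98]{CLZ}
S.~Chen, X.~Li, and X.~Y. Zhou, \emph{Stochastic linear quadratic regulators with indefinite control weight costs}, SIAM J. Control Optim. \textbf{36} (1998), 1685--1702.

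\bibitem[Dam04]{Damm}
T.~Damm, \emph{Rational Matrix Equations in Stochastic Control}, Springer, 2004.

\bibitem[Du13]{Du13}
K.~Du, \emph{On solvability of an indefinite Riccati equation}, arXiv:1312.7338.

\bibitem[Du15]{Du15}
K.~Du, \emph{Solvability conditions for indefinite linear quadratic optimal stochastic control problems and associated stochastic Riccati equations}, SIAM J. Control Optim. \textbf{53} (2015), 3673--3689. Numbering as in arXiv:1402.1483.

\bibitem[Eli05]{El}
N.~Elia, \emph{Remote stabilization over fading channels}, Systems Control Lett. \textbf{54} (2005), 237--249.

\bibitem[GQ14]{GQ}
S.~Gaubert and Z.~Qu, \emph{The contraction rate in Thompson's part metric of order-preserving flows on a cone -- application to generalized Riccati equations}, J. Differential Equations \textbf{256} (2014), 2902--2948.

\bibitem[HKKP23]{HKKP}
F.~Haiden, L.~Katzarkov, M.~Kontsevich, and P.~Pandit, \emph{Semistability, modular lattices, and iterated logarithms}, J. Differential Geom. \textbf{123} (2023), 21--66.

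\bibitem[HN75]{HN}
G.~Harder and M.~S. Narasimhan, \emph{On the cohomology groups of moduli spaces of vector bundles on curves}, Math. Ann. \textbf{212} (1975), 215--248.

\bibitem[HS24]{HS}
H.~Hirai and K.~Sakabe, \emph{Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems}, Proc. 65th IEEE Symposium on Foundations of Computer Science, 2024.

\bibitem[KM99]{KM}
A.~Karlsson and G.~A. Margulis, \emph{A multiplicative ergodic theorem and nonpositively curved spaces}, Comm. Math. Phys. \textbf{208} (1999), 107--123.

\bibitem[Max27]{Max}
\emph{Maximal stabilizable subspace of stochastic linear systems}, preprint, arXiv:2612.42254.

\bibitem[MS05]{MS}
A.~S. Matveev and A.~V. Savkin, \emph{Multirate stabilization of linear multiple sensor systems via limited capacity communication channels}, SIAM J. Control Optim. \textbf{44} (2005), 584--617.

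\bibitem[QGC13]{QGC}
L.~Qiu, G.~Gu, and W.~Chen, \emph{Stabilization of networked multi-input systems with channel resource allocation}, IEEE Trans. Automat. Control \textbf{58} (2013), 554--568.

\bibitem[Sch98]{Sch}
S.~J. Schreiber, \emph{On growth rates of subadditive functions for semiflows}, J. Differential Equations \textbf{148} (1998), 334--350.

\bibitem[SLY16]{SLY}
J.~Sun, X.~Li, and J.~Yong, \emph{Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems}, SIAM J. Control Optim. \textbf{54} (2016), 2274--2308.

\bibitem[WW76]{WW}
J.~L. Willems and J.~C. Willems, \emph{Feedback stabilizability for stochastic systems with state and control dependent noise}, Automatica \textbf{12} (1976), 277--283.

\bibitem[XXQ12]{XXQ}
N.~Xiao, L.~Xie, and L.~Qiu, \emph{Feedback stabilization of discrete-time networked systems over fading channels}, IEEE Trans. Automat. Control \textbf{57} (2012), 2176--2189.

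\bibitem[YZ99]{YZ}
J.~Yong and X.~Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

\end{thebibliography}

\end{document}
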